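# Pareto $\varepsilon k^0$-Subdifferentials of Closed Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ and $Y$ be Banach spaces, $Y$ ordered by a closed convex cone $K$ that admits a strictly positive continuous linear functional, and let $k^0\in K$ have norm one. We consider $K$-convex functions $f:X\to Y\cup\{\infty\}$ with closed epigraph. For every Pareto $\varepsilon k^0$-subgradient $T_0$ of $f$ at $x_0$ and all $\mu,\eta>0$ we find an exact proper subgradient $T$ at a point $x$ with $\|x-x_0\|\le 1/\mu$ and $\|T-T_0\|\le(1+\eta)\mu\varepsilon$. The factor $1+\eta$ can be omitted if $T_0$ is a proper $\varepsilon k^0$-subgradient, but not in general. This extends a theorem of Henkel, which requires a continuous function, a strong $\varepsilon k^0$-subgradient and a lattice cone with weakly compact base. Our condition on $K$ is necessary for the result to hold for all $X$ and $f$, even if $T$ is only required to be a Pareto subgradient.

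**Keywords:** *Brøndsted–Rockafellar theorem, Pareto subdifferentials, proper subdifferentials, closed epigraphs, variational principles*

**AMS subject classification:** 90C25, 90C29, 90C48

## 1. Introduction

By the theorem of Brøndsted and Rockafellar [3], an $\varepsilon$-subgradient of a lower semicontinuous convex function on a Banach space is close to an exact subgradient at a nearby point. Borwein [2] added estimates for the function values. For functions with values in an ordered space there are several subdifferentials, introduced by Thierfelder [14] and, in approximate form, by Tammer [13]. Calculus rules for related proper $\varepsilon$-subdifferentials are given in [8, 9].

We shall deal with three of these notions. Let $Y$ be ordered by a cone $K$, let $k^0\in K$ have norm one, and consider the vectors

$$f(x_0+h)-f(x_0)-T(h)+\varepsilon k^0\qquad(h\in X).$$

The operator $T$ is a *strong* $\varepsilon k^0$-subgradient if all of them lie in $K$. It is a *proper* one if some strictly positive functional is non-negative on all of them, and a *Pareto* one if none of them lies in $-K\setminus\{0\}$. When strictly positive functionals exist, each of these conditions implies the next.

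Henkel [10: Theorem 2] proved that for every strong $\varepsilon k^0$-subgradient $T_0$ at $x_0$ and every $\mu>0$ there is an exact proper subgradient $T$ at a point $x$ with

$$\|x-x_0\|\le\frac1\mu,\qquad \|T-T_0\|\le\mu\varepsilon. \tag{1}$$

There $f:X\to Y$ is continuous and $K$-convex, $Y$ is a Banach lattice whose cone has a weakly compact base, and either $Y$ is order complete or the Banach space $X$ is a Gâteaux differentiability space. These assumptions force $Y$ to be finite-dimensional (see Section 2).

The closest later results known to us are the approximate Fermat rules of Zheng and Ng [15, 16] and, in Asplund spaces, the subdifferential variational principle of Bao and Mordukhovich [1]. They start from exact or approximate Pareto minimizers and also cover non-convex multifunctions. Their multipliers lie in the dual cone or close to it, but need not be strictly positive. Such a multiplier does not in general yield a proper subgradient, or even a Pareto subgradient.

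Our main result (Theorem 2) leads from a *Pareto* $\varepsilon k^0$-subgradient to an exact *proper* subgradient. It holds for all Banach spaces $X$ and $Y$, all closed convex cones with a strictly positive continuous functional, and all $K$-convex functions with closed epigraph. The second bound in (1) is kept up to a factor arbitrarily close to $1$. It is kept exactly for proper $\varepsilon k^0$-subgradients, so Henkel's theorem is a special case.

A closed epigraph does not make any linear scalarization lower semicontinuous, so we cannot apply the scalar theory to such a scalarization as in [10]. Instead we use a variational principle with a one-sided penalty on the function values, together with a nonlinear scalarization whose subgradients are all strictly positive.

Section 2 collects the tools. In Section 3 we first prove a local existence theorem for proper subgradients and then the main result. The last subsection shows that the condition on the cone and the constants are sharp, and that strong subgradients cannot be obtained in general unless $K$ is a ray.

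## 2. Preliminaries

Throughout, $X$ and $Y$ are real Banach spaces and $K\ne\{0\}$ is a closed convex cone in $Y$ which is pointed, that is, $K\cap(-K)=\{0\}$. We write $y\le_K z$ for $z-y\in K$. The space of bounded linear operators is $L(X,Y)$, and $x^*\otimes u$ denotes the operator $h\mapsto x^*(h)u$. We put

$$K^*=\{z^*\in Y^*: z^*\ge0\text{ on }K\},\qquad (K^*)^0=\{z^*\in Y^*: z^*>0\text{ on }K\setminus\{0\}\}.$$

Note that $(K^*)^0+K^*\subset(K^*)^0$. A function $\Psi:Y\to\mathbb R$ is *non-decreasing* if $y\le_Kz$ implies $\Psi(y)\le\Psi(z)$. The subdifferential of a real-valued convex function is denoted by $\partial$.

We shall often use the function

$$p(y)=\operatorname{dist}(y,-K)=\inf\{\|b\|: y\le_K b\}.$$

It is sublinear, Lipschitz and non-decreasing, and it vanishes exactly on $-K$. A linear functional is majorized by $p$ if and only if it belongs to $K^*$ and has norm at most one. Hence

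$$\partial p(0)=\{z^*\in K^*:\|z^*\|\le1\},\qquad p(y)=\max_{z^*\in\partial p(0)}z^*(y). \tag{2}$$

We also need a variant of $p$ adapted to a given vector.

**Lemma 1.** *Let $e\in Y$ and $\eta>0$. Define*

$$N(z^*)=|z^*(e)|+\eta\|z^*\|=\sup_{\|u-e\|\le\eta}|z^*(u)|,$$

$$q(y)=\max\{z^*(y): z^*\in K^*,\ N(z^*)\le1\}.$$

*Then $q$ is non-negative, sublinear, Lipschitz and non-decreasing. Moreover:*

(i) $q(e)<1$.

(ii) *If $y\notin-K$ and $z^*\in\partial q(y)$, then $z^*\in K^*$ and $N(z^*)=1$.*

**Proof.** The function $N$ is an equivalent weak\* lower semicontinuous norm on $Y^*$. So $S=\{z^*\in K^*:N(z^*)\le1\}$ is convex and weak\* compact, and it contains $0$. This gives the general properties of $q$ and the formula $\partial q(y)=\{z^*\in S:z^*(y)=q(y)\}$.

For $z^*\in S$ we have $\eta|z^*(e)|\le\eta\|z^*\|\,\|e\|\le(1-|z^*(e)|)\|e\|$. Thus $q(e)\le\|e\|/(\|e\|+\eta)<1$.

If $y\notin-K$, then $q(y)>0$ by (2). Any $z^*\in\partial q(y)$ is therefore non-zero, and $z^*/N(z^*)\in S$ gives $q(y)/N(z^*)\le q(y)$. Hence $N(z^*)=1$. ∎

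**Lemma 2** (sum rule; see, e.g., Phelps [12: Section 3]). *Let $\Phi_1,\dots,\Phi_m$ be continuous convex real-valued functions on a Banach space, and let $\Phi$ be their sum. Then $\partial\Phi=\partial\Phi_1+\dots+\partial\Phi_m$. If $a$ minimizes $\Phi$ on a closed convex set $E$, then some $a^*\in\partial\Phi(a)$ satisfies $a^*(v-a)\ge0$ for all $v\in E$.*

**Example 1.** The condition $(K^*)^0\neq\emptyset$ holds in the following well-known cases.

a) $K$ has a closed base, in particular a weakly compact one. It suffices to separate the base from $0$.

b) $Y$ is separable (Krein and Rutman). If $(z_n^*)$ is weak\* dense in $\partial p(0)$, then $\sum2^{-n}z_n^*\in(K^*)^0$ by (2).

c) $Y$ is $l_p$, or $L_p$ over a $\sigma$-finite measure, with $1\le p\le\infty$ and the natural cone.

**Remark.** A Banach lattice whose cone has a weakly compact base $B$ is finite-dimensional. Indeed, choose $z^*\in Y^*$ with $z^*\ge1$ on $B$. Then $y\mapsto z^*(|y|)$ is an equivalent lattice norm which is additive on $K$. By Kakutani's theorem $Y$ is isomorphic to an $L_1$-space. The positive part of the unit ball lies in the weakly compact set $[0,\|z^*\|]\,B$, so $Y$ is also reflexive, and a reflexive $L_1$-space has finite dimension.

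Now let $\dot Y=Y\cup\{\infty\}$, where $\infty$ is a greatest element. For $f:X\to\dot Y$ we put

$$\operatorname{dom}(f)=\{x:f(x)\in Y\},\qquad \operatorname{epi}(f)=\{(x,y)\in\operatorname{dom}(f)\times Y: f(x)\le_Ky\}.$$

We call $f$ *$K$-convex* if $\operatorname{epi}(f)$ is convex, and *closed* if $\operatorname{epi}(f)$ is closed in $X\times Y$. We call it *$K$-continuous* at $x_0\in\operatorname{dom}(f)$ if $p(f(x_0)-f(x))\to0$ as $x\to x_0$ in $\operatorname{dom}(f)$. The scalarizations $z^*\circ f$ are given the value $+\infty$ outside $\operatorname{dom}(f)$.

Every continuous $f:X\to Y$ is closed. More generally, $f$ is closed if $z^*\circ f$ is lower semicontinuous for all $z^*\in K^*\setminus\{0\}$. In finite dimensions, closed $K$-convex functions have lower semicontinuous scalarizations for all $z^*\in(K^*)^0$ (Pennanen [11]). This fails in Banach spaces.

**Example 2.** Let $X=l_2$ and $Y=c_0\times c_0$ with the natural cone. Define $J:c_0\to l_2$ by $Jy=(2^{-n}y_n)$. Put $f(Jy)=(y,-y)$ for $\|y\|_\infty\le1$, and $f=\infty$ elsewhere. This function is $K$-convex.

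To see that it is closed, let $(Jy^m,(a^m,b^m))\in\operatorname{epi}(f)$ converge to $(x,(a,b))$. Then $y^m$ converges coordinatewise to a sequence $y$ with $\|y\|_\infty\le1$ and $-b\le y\le a$. Hence $y\in c_0$, $x=Jy$ and $f(x)\le_K(a,b)$.

Each $z^*\circ f$ is bounded on $\operatorname{dom}(f)$, and the point $(2^{-n})$ lies in the closure of $\operatorname{dom}(f)$ but not in $\operatorname{dom}(f)$. So no scalarization $z^*\circ f$ is lower semicontinuous.

## 3. Approximation of $\varepsilon k^0$-subgradients

### 3.1 The three subdifferentials

We use the notation of [10].

**Definition 1.** Let $f:X\to\dot Y$, $x_0\in\operatorname{dom}(f)$, $k^0\in K\setminus\{0\}$ and $\varepsilon\ge0$. For $T\in L(X,Y)$ let

$$R(T)=\{f(x)-f(x_0)-T(x-x_0)+\varepsilon k^0: x\in\operatorname{dom}(f)\}.$$

The *strong*, *proper* and *Pareto $\varepsilon k^0$-subdifferentials* of $f$ at $x_0$ are, respectively:

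a) $\partial^{\le}_{\varepsilon k^0}f(x_0)=\{T: R(T)\subset K\}$,

b) $\partial^{(\not>)}_{\varepsilon k^0}f(x_0)=\{T: z^*\ge0\text{ on }R(T)\text{ for some }z^*\in(K^*)^0\}$,

c) $\partial^{\not>}_{\varepsilon k^0}f(x_0)=\{T: R(T)\cap(-K)\subset\{0\}\}$.

A functional $z^*$ as in b) is called a *multiplier* of $T$. For $\varepsilon=0$ the lower index is omitted.

If $(K^*)^0\ne\emptyset$, then

$$\partial^{\le}_{\varepsilon k^0}f(x_0)\subset\partial^{(\not>)}_{\varepsilon k^0}f(x_0)\subset\partial^{\not>}_{\varepsilon k^0}f(x_0).$$

Whenever $x_0\in\operatorname{dom}(f)$ and $T_0\in L(X,Y)$ are given, we write

$$g(h)=f(x_0+h)-f(x_0)-T_0(h). \tag{3}$$

Then $g(0)=0$. An affine homeomorphism maps $\operatorname{epi}(f)$ onto $\operatorname{epi}(g)$, so $g$ is closed and $K$-convex if $f$ is. The next lemma turns scalar subgradients into operators.

**Lemma 3.** *Let $\bar h\in\operatorname{dom}(g)$, $z^*\in(K^*)^0$ and $w^*\in X^*$ satisfy*

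$$w^*(h-\bar h)\le z^*\big(g(h)-g(\bar h)\big)\qquad\text{for all }h\in\operatorname{dom}(g). \tag{4}$$

*If $u\in Y$, $z^*(u)\ne0$ and $x^*=w^*/z^*(u)$, then $T_0+x^*\otimes u\in\partial^{(\not>)}f(x_0+\bar h)$.*

**Proof.** For $T=T_0+x^*\otimes u$ and $h\in\operatorname{dom}(g)$,

$$z^*\big(f(x_0+h)-f(x_0+\bar h)-T(h-\bar h)\big)=z^*\big(g(h)-g(\bar h)\big)-w^*(h-\bar h)\ge0.\qquad∎$$

### 3.2 The existence of proper subgradients

The following lemma replaces Ekeland's principle [7]. Its proof uses the usual Ekeland iteration for a non-symmetric distance (compare Cobzaş [4]). The values of $g$ along the iteration need not converge. The penalty involving $p$ and the closed epigraph give an upper bound for the value at the limit point, and this is sufficient.

**Lemma 4.** *Let $g:X\to\dot Y$ be closed and $K$-convex with $g(0)=0$. Let $\Psi:Y\to\mathbb R$ be convex, Lipschitz and non-decreasing, and suppose that $\Psi\circ g$ is bounded from below on $\operatorname{dom}(g)$. Then for all $\lambda,M>0$ there exist*

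$$\bar h\in\operatorname{dom}(g),\qquad y^*\in\partial\Psi(g(\bar h)),\qquad v^*\in K^*,\qquad w^*\in X^*$$

*with $\|v^*\|\le M$ and $\|w^*\|\le\lambda$ such that*

$$\Psi(g(\bar h))+\lambda\|\bar h\|+Mp(g(\bar h))\le\Psi(0) \tag{5}$$

*and inequality (4) holds with $z^*=y^*+v^*$.*

**Proof.** For $a,b\in\operatorname{dom}(g)$ put

$$\psi(a)=\Psi(g(a)),\qquad d(a,b)=\lambda\|b-a\|+Mp\big(g(b)-g(a)\big),$$

$$F(a)=\{b\in\operatorname{dom}(g):\psi(b)+d(a,b)\le\psi(a)\}.$$

We have $d\ge0$, $d(a,a)=0$ and $d(a,c)\le d(a,b)+d(b,c)$. Hence $a\in F(a)$, and $b\in F(a)$ implies $F(b)\subset F(a)$. Starting from $h_0=0$, choose

$$h_{n+1}\in F(h_n)\qquad\text{with}\qquad\psi(h_{n+1})\le\inf_{F(h_n)}\psi+2^{-n}. \tag{6}$$

Then $\sum_n d(h_n,h_{n+1})\le\psi(0)-\inf\psi<\infty$. In particular $(h_n)$ converges to some $\bar h\in X$.

By the definition of $p$ there are $b_n\in Y$ with

$$g(h_{n+1})\le_Kg(h_n)+b_n,\qquad\|b_n\|\le p\big(g(h_{n+1})-g(h_n)\big)+2^{-n}.$$

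Since $\sum\|b_n\|<\infty$, the sums $s_n=\sum_{j\ge n}b_j$ exist and tend to $0$. For $m>n$ we have

$$\big(h_m,\ g(h_n)+s_n-s_m\big)\in\operatorname{epi}(g).$$

Let $m\to\infty$. As $\operatorname{epi}(g)$ is closed, we obtain

$$\bar h\in\operatorname{dom}(g)\qquad\text{and}\qquad g(\bar h)\le_Kg(h_n)+s_n\quad\text{for all }n. \tag{7}$$

Let $L$ be a Lipschitz constant of $\Psi$. By (7) and the monotonicity of $\Psi$,

$$\psi(\bar h)\le\psi(h_m)+L\|s_m\|,\qquad d(h_m,\bar h)\le\lambda\|\bar h-h_m\|+M\|s_m\|.$$

For $m>n$ we have $h_m\in F(h_n)$, and therefore

$$\psi(\bar h)+d(h_n,\bar h)\le\psi(h_n)+L\|s_m\|+d(h_m,\bar h).$$

Letting $m\to\infty$ shows that $\bar h\in F(h_n)$ for every $n$. The case $n=0$ is (5).

Next we claim that

$$\psi(\bar h)\le\psi(h)+d(\bar h,h)\qquad\text{for all }h\in\operatorname{dom}(g). \tag{8}$$

This is clear for $h\notin F(\bar h)$. If $h\in F(\bar h)$, then $h\in F(h_n)$ for all $n$, and (6) gives

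$$\psi(h)\ge\psi(h_{n+1})-2^{-n}\ge\psi(\bar h)-2^{-n}.$$

So $\psi(h)\ge\psi(\bar h)$, and (8) follows.

Because $\Psi$ and $p$ are non-decreasing, (8) implies that $(\bar h,g(\bar h))$ minimizes the continuous convex function

$$(h,y)\mapsto\Psi(y)+Mp\big(y-g(\bar h)\big)+\lambda\|h-\bar h\|$$

on $\operatorname{epi}(g)$. By Lemma 2 and (2) there are $y^*\in\partial\Psi(g(\bar h))$, $v^*\in K^*$ and $w^*\in X^*$ with $\|v^*\|\le M$, $\|w^*\|\le\lambda$ and

$$(y^*+v^*)\big(y-g(\bar h)\big)-w^*(h-\bar h)\ge0\qquad\text{for all }(h,y)\in\operatorname{epi}(g).$$

Taking $y=g(h)$ gives (4). ∎

The next theorem has a local hypothesis, and the error vector $e$ need not be positive.

**Theorem 1.** *Suppose that $(K^*)^0\ne\emptyset$, and let $f:X\to\dot Y$ be closed and $K$-convex. Let $x_0\in\operatorname{dom}(f)$, $T_0\in L(X,Y)$, $e\in Y$ and $\mu>0$. Assume that the function $g$ from (3) satisfies*

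$$g(h)+e\notin-K\qquad\text{for all }h\in\operatorname{dom}(g)\text{ with }\|h\|<\frac1\mu. \tag{9}$$

*Then for every $\eta>0$ there exist $x\in\operatorname{dom}(f)$, $x^*\in X^*$ and $u\in Y$ such that*

$$T_0+x^*\otimes u\in\partial^{(\not>)}f(x),\qquad\|x-x_0\|<\frac1\mu,\qquad\|x^*\|\le\mu,\qquad\|u-e\|\le\eta.$$

*If $e\in K$, one can require in addition that $p(g(x-x_0))\le\eta$.*

**Proof.** Let $N$ and $q$ be as in Lemma 1 and put $\theta=q(e)\in[0,1)$. Choose $\delta>0$ with $\theta+3\delta<1$, and $z_0^*\in(K^*)^0$ with $N(z_0^*)=1$. The function $\omega(t)=\log(1+\exp t)$ is positive and convex, with $0<\omega'<1$ and $\omega(0)<1$. Hence

$$\Psi(y)=q(y+e)+\delta\,\omega\big(z_0^*(y)\big)$$

is positive, convex, Lipschitz and non-decreasing, and $\Psi(0)<\theta+\delta$. We apply Lemma 4 with

$$\lambda=\mu(\theta+\delta),\qquad M=\frac{\delta}{\|e\|+\eta},$$

and obtain $\bar h,y^*,v^*,w^*$. Inequality (5) yields

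$$\|\bar h\|<\frac1\mu,\qquad q\big(g(\bar h)+e\big)<1. \tag{10}$$

By the sum rule, $y^*=z_1^*+cz_0^*$, where

$$z_1^*\in\partial q\big(g(\bar h)+e\big),\qquad c=\delta\,\omega'\big(z_0^*(g(\bar h))\big)\in(0,\delta).$$

By (9) and (10) we have $g(\bar h)+e\notin-K$. So Lemma 1 gives $z_1^*\in K^*$ and $N(z_1^*)=1$. It follows that

$$z^*=z_1^*+cz_0^*+v^*\in(K^*)^0.$$

Since $N(v^*)\le(\|e\|+\eta)\|v^*\|\le\delta$, we also get

$$N(z^*)\ge1-2\delta>\theta+\delta.$$

By the definition of $N$ there is $u\in Y$ with $\|u-e\|\le\eta$ and $|z^*(u)|>\theta+\delta$. Put $x=x_0+\bar h$ and $x^*=w^*/z^*(u)$. Then $\|x^*\|\le\lambda/(\theta+\delta)=\mu$, and $T_0+x^*\otimes u\in\partial^{(\not>)}f(x)$ by Lemma 3.

Finally, let $e\in K$. For every $a^*\in K^*$ the second inequality in (10) gives

$$a^*\big(g(\bar h)+e\big)\le N(a^*)=a^*(e)+\eta\|a^*\|.$$

Thus $p(g(\bar h))\le\eta$ by (2). ∎

**Remark.** The use of a distance function to keep a multiplier away from zero is familiar from approximate separation and Fermat rules, as in [15, 16]. The term containing $\omega$ makes the multiplier strictly positive. Since this term is itself positive, no lower bound for $z_0^*\circ g$ is needed.

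**Corollary 1.** *Suppose that $(K^*)^0\ne\emptyset$, and let $f:X\to\dot Y$ be closed and $K$-convex. For every $x_0\in\operatorname{dom}(f)$ there exist $x_n\in\operatorname{dom}(f)$ and $T_n\in\partial^{(\not>)}f(x_n)$ $(n\ge1)$ with*

$$x_n\to x_0,\qquad p\big(f(x_n)-f(x_0)\big)\to0,\qquad T_n(x_n-x_0)\to0.$$

*Thus $f$ has proper subgradients on a dense subset of its domain.*

**Proof.** Fix $k^0\in K$ of norm one. Since $K$ is pointed, $(x_0,f(x_0)-k^0/n)$ does not belong to the closed set $\operatorname{epi}(f)$. So (9) holds with $T_0=O$, $e=k^0/n$ and some $\mu=\mu_n\ge n$. Theorem 1 with $\eta=1/n$ gives $x_n$ and $T_n\in\partial^{(\not>)}f(x_n)$ with

$$\|x_n-x_0\|<\frac1{\mu_n},\qquad\|T_n\|\le\frac{2\mu_n}n,\qquad p\big(f(x_n)-f(x_0)\big)\le\frac1n.\qquad∎$$

### 3.3 The density theorem for Pareto $\varepsilon k^0$-subdifferentials

We can now prove the main result.

**Theorem 2.** *Let $X$ and $Y$ be Banach spaces and $K\subset Y$ a closed convex cone with $(K^*)^0\ne\emptyset$. Let $f:X\to\dot Y$ be $K$-convex with closed epigraph. Further, let $x_0\in\operatorname{dom}(f)$, let $k^0\in K$ have norm one, and let $\varepsilon,\mu,\eta>0$.*

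(i) *For every $T_0\in\partial^{\not>}_{\varepsilon k^0}f(x_0)$ there exist $x\in\operatorname{dom}(f)$ and an operator*

$$T=T_0+x^*\otimes k,\qquad\text{where }\ \|x^*\|\le\mu\varepsilon\ \text{ and }\ \|k-k^0\|\le\eta,$$

*such that*

$$T\in\partial^{(\not>)}f(x),\qquad\|x-x_0\|\le\frac1\mu,\qquad\|T-T_0\|\le(1+\eta)\mu\varepsilon$$

*and*

$$\operatorname{dist}\big(f(x)-f(x_0)-T_0(x-x_0),\,-K\big)\le\eta.$$

(ii) *If $T_0\in\partial^{(\not>)}_{\varepsilon k^0}f(x_0)$, in particular if $T_0\in\partial^{\le}_{\varepsilon k^0}f(x_0)$, then (i) holds with $k=k^0$. In this case $\|T-T_0\|\le\mu\varepsilon$.*

**Proof.** (i) Put $e=(1+\frac\eta2)\varepsilon k^0$. If $g(h)+e\in-K$ for some $h\in\operatorname{dom}(g)$, then pointedness of $K$ gives

$$g(h)+\varepsilon k^0\in-K-\tfrac{\eta\varepsilon}2k^0\subset-K\setminus\{0\}.$$

This contradicts the assumption on $T_0$, so (9) holds.

Apply Theorem 1 with $\min\{\eta,\eta\varepsilon/2\}$ in place of $\eta$. We obtain $x$, $x_1^*$ and $u$ with $T_0+x_1^*\otimes u\in\partial^{(\not>)}f(x)$ and

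$$\|x-x_0\|<\frac1\mu,\qquad\|x_1^*\|\le\mu,\qquad\|u-\varepsilon k^0\|\le\eta\varepsilon,\qquad p(g(x-x_0))\le\eta.$$

It remains to set $x^*=\varepsilon x_1^*$ and $k=u/\varepsilon$.

(ii) Let $z_0^*$ be a multiplier of $T_0$, normalized by $z_0^*(k^0)=1$. Then $z_0^*\circ g\ge-\varepsilon$. Apply Lemma 4 with $\Psi=z_0^*$, $\lambda=\mu\varepsilon$ and $M=\varepsilon/\eta$. By (5),

$$\mu\varepsilon\|\bar h\|+\frac\varepsilon\eta\,p(g(\bar h))\le-z_0^*(g(\bar h))\le\varepsilon.$$

Hence $\|\bar h\|\le1/\mu$ and $p(g(\bar h))\le\eta$. The functional $z^*=z_0^*+v^*$ belongs to $(K^*)^0$, and $z^*(k^0)\ge1$. So $x^*=w^*/z^*(k^0)$ has norm at most $\mu\varepsilon$. Lemma 3 with $u=k^0$ gives the assertion for $x=x_0+\bar h$. ∎

**Remark.** By Example 1 a), part (ii) contains [10: Theorem 2]. When $z_0^*\circ f$ is lower semicontinuous, the estimates (1) in part (ii) also follow directly from the scalar theorem [3] and Lemma 3. That argument does not cover Example 2, nor part (i), where no multiplier is given.

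**Corollary 2.** *If $(K^*)^0\ne\emptyset$ and $f:X\to\dot Y$ is closed and $K$-convex, then the graph of $\partial^{(\not>)}f$ is norm dense in the graph of $\partial^{\not>}f$.*

**Proof.** The first graph is contained in the second. Since $K$ is pointed, $\partial^{\not>}f(x_0)\subset\partial^{\not>}_{\varepsilon k^0}f(x_0)$ for all $\varepsilon>0$. Apply Theorem 2 with $\varepsilon=n^{-2}$, $\mu=n$ and $\eta=1$. ∎

**Remark.** Corollary 2 is a statement of Arrow–Barankin–Blackwell type without any compactness assumption. It is essential that the operator may move as well as the point. Indeed, after a change of sign, [5: Proposition 3.7] gives a closed convex set $A\subset l_2$ with minimal point $0$ such that no point of $A$ of norm less than $1$ minimizes a strictly positive functional on $A$. Let $f(x)=x$ on $A$ and $f=\infty$ elsewhere. Then $O\in\partial^{\not>}f(0)$, but $O$ is not a proper subgradient at any $x\in A$ with $\|x\|<1$.

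For continuous functions on separable spaces, Pareto subgradients can be obtained for every closed pointed convex cone.

**Corollary 3.** *Let $X$ be separable and let $f:X\to Y$ be continuous and $K$-convex. Then Theorem 2 (i) holds without the assumption $(K^*)^0\ne\emptyset$ if $\partial^{(\not>)}f(x)$ is replaced by $\partial^{\not>}f(x)$, provided that $K$ is pointed.*

**Proof.** The closed linear span $Y_0$ of $f(X)\cup T_0(X)\cup\{k^0\}$ is separable. By Example 1 b), Theorem 2 applies in $Y_0$ with the cone $K_0=K\cap Y_0$. The resulting $T\in L(X,Y_0)$ is a proper subgradient, hence a Pareto subgradient, with respect to $K_0$. All vectors $f(x+h)-f(x)-T(h)$ lie in $Y_0$, so $T$ is also a Pareto subgradient with respect to $K$. The estimates carry over because $K_0\subset K$. ∎

### 3.4 Sharpness of the results

Without strictly positive functionals there are no proper subgradients at all. The next theorem shows that the weaker conclusion $T\in\partial^{\not>}f(x)$ then fails too, for a suitable function on $X=Y$.

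**Theorem 3.** *Suppose that $(K^*)^0=\emptyset$, and let $k^0\in K\setminus\{0\}$. There is a Lipschitz $K$-convex function $f:Y\to Y$ such that $O\in\partial^{\not>}_{\varepsilon k^0}f(0)$ for every $\varepsilon>0$, whereas $\|T\|\ge1$ for all $x\in Y$ and $T\in\partial^{\not>}f(x)$.*

**Proof.** By (2) there is $z^*\in K^*$ with $z^*(k^0)=1$. The function

$$f(x)=x+\max\{0,-z^*(x)\}\,k^0$$

is Lipschitz and $K$-convex, with $f(0)=0$ and $z^*\circ f\ge0$. Thus $z^*(f(h)+\varepsilon k^0)>0$ for all $h$, which gives $O\in\partial^{\not>}_{\varepsilon k^0}f(0)$.

Let $\|T\|<1$. Then $U=I-T$ is invertible. The functional $z^*\circ U^{-1}$ vanishes at some point $k$ of the convex set $K\setminus\{0\}$, since otherwise it or its negative would be strictly positive. For $h=-U^{-1}k$ we have $z^*(h)=0$. Hence, for every $x$,

$$f(x+h)-f(x)-T(h)=Uh=-k\in-K\setminus\{0\}.$$

So $T\notin\partial^{\not>}f(x)$. ∎

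We turn to the constants. The function $t\mapsto\max\{-\mu\varepsilon t,-\varepsilon\}$ shows that the two bounds in (1) cannot both be lowered, even for $X=Y=\mathbb R$. The factor $1+\eta$ in Theorem 2 (i) cannot be omitted either.

**Example 3.** Let $X=l_1$, and let $Y=\mathbb R^2$ carry the maximum norm, with $K=\mathbb R^2_+$ and $k^0=(1,1)$. Put

$$b(x)=\sum_{n\ge1}\frac n{n+2}\,x_n,\qquad s(x)=\sum_{n\ge1}\frac{n+1}{n+2}\,|x_n|,$$

$$f(x)=\big(-b(x)+\max\{0,s(x)-1\},\ -2b(x)\big).$$

Then $\|b\|=1$, and $f$ is Lipschitz and $K$-convex with $f(0)=0$. Since $b(x)<s(x)$ for $x\ne0$, the first component of $f$ is everywhere greater than $-1$. Hence $O\in\partial^{\not>}_{\varepsilon k^0}f(0)$ for $\varepsilon=1$.

If $\|x\|\le1$, then $s(x)<1$, so $f=(-b,-2b)$ near $x$. Let $T\in\partial^{(\not>)}f(x)$ have the multiplier $z^*=(z_1,z_2)$, where $z_1,z_2>0$. Then $z^*\circ T=-(z_1+2z_2)b$, and consequently

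$$\|T\|\ge\frac{z_1+2z_2}{z_1+z_2}>1.$$

Thus (1) cannot hold for $x_0=0$, $T_0=O$ and $\varepsilon=\mu=1$.

At points of $K$-continuity, the estimate of Theorem 1 is asymptotically exact for each individual function. For $r>0$ put

$$D(r)=\inf\big\{\|T-T_0\|: T\in\partial^{(\not>)}f(x),\ x\in\operatorname{dom}(f),\ \|x-x_0\|<r\big\},$$

$$\rho(r)=\inf\big\{\|e\|: e\text{ satisfies (9) with }\mu=1/r\big\},$$

where $\inf\emptyset=\infty$. The following formula is an analogue, for proper subgradients, of the radius theorem of Dontchev, Lewis and Rockafellar [6].

**Theorem 4.** *Suppose that $(K^*)^0\ne\emptyset$. Let $f:X\to\dot Y$ be closed, $K$-convex and $K$-continuous at $x_0\in\operatorname{dom}(f)$, and let $T_0\in L(X,Y)$. Then*

$$\lim_{r\downarrow0}D(r)=\lim_{r\downarrow0}\frac{\rho(r)}r=\sup_{r>0}\frac{\rho(r)}r.$$

**Proof.** The function $D$ is finite by Corollary 1 and non-increasing. Let $D_0\in[0,\infty]$ be its limit at $0$. Theorem 1 gives $D(r)\le\rho(r)/r$, so it suffices to show that $\rho(r)\le rD_0$.

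Let $0<t<\rho(r)$ and $s>0$. Take $\bar h\in\operatorname{dom}(g)$ with $\|\bar h\|<s$ and $T\in\partial^{(\not>)}f(x_0+\bar h)$, with a multiplier $z^*$ of norm one. For each $e$ with $\|e\|\le t$ there is $h\in\operatorname{dom}(g)$ with $\|h\|<r$ and $g(h)\le_K-e$. Then

$$z^*(e)\le-z^*(g(h))\le-z^*(g(\bar h))-z^*\big((T-T_0)(h-\bar h)\big)\le p(-g(\bar h))+(r+s)\|T-T_0\|.$$

Taking the supremum over $e$ and then the infimum over $(\bar h,T)$, we get

$$t\le\sup\{p(-g(h')):h'\in\operatorname{dom}(g),\ \|h'\|<s\}+(r+s)D(s).$$

By $K$-continuity the first term tends to $0$ as $s\downarrow0$. Hence $t\le rD_0$. ∎

Finally, one might hope to obtain a strong subgradient when $T_0$ is a strong $\varepsilon k^0$-subgradient. If $K=\mathbb R_+k^0$, this follows from Theorem 2 (ii), because the finite values of $g$ then lie on the line $\mathbb Rk^0$. For every other cone it is false.

**Theorem 5.** *Let $k^0\in K\setminus\{0\}$ and $K\ne\mathbb R_+k^0$. There is $c>0$ with the following property. For each $\varepsilon>0$ there is a Lipschitz $K$-convex function $f:\mathbb R\to Y$ such that $O\in\partial^{\le}_{\varepsilon k^0}f(0)$, whereas $\|T\|\ge c$ for all $t\in\mathbb R$ and $T\in\partial^{\le}f(t)$.*

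**Proof.** Choose $k\in K\setminus\mathbb R_+k^0$. The sets $\{s\ge0:sk-k^0\in-K\}$ and $\{s\ge0:sk-k^0\in K\}$ are closed and disjoint. The first contains $0$, and it is not all of $[0,\infty)$ because $k\notin-K$. By connectedness, some $s>0$ lies in neither set. Put

$$v=sk-k^0,\qquad c=\operatorname{dist}\big(v,K\cup(-K)\big)>0,$$

$$f(t)=|t|\,sk+\big(|t-\varepsilon|-\varepsilon\big)k^0.$$

Then $f$ is Lipschitz and $K$-convex, $f(0)=0$ and $-\varepsilon k^0\le_Kf(t)$ for all $t$. So $O\in\partial^{\le}_{\varepsilon k^0}f(0)$. Moreover, $tv\le_Kf(t)$ for all $t$, with equality on $[0,\varepsilon]$.

Let $T\in\partial^{\le}f(t)$, and choose $t'\in[0,\varepsilon]$ with $t'\ne t$. Then

$$(t'-t)\,T(1)\le_Kf(t')-f(t)\le_K(t'-t)\,v.$$

Hence $v-T(1)\in K\cup(-K)$, and so $\|T\|=\|T(1)\|\ge c$. ∎
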